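# Scaled Relative Graph Separation Versus Quadratic Constraints: A Sharp Degree Bound and the Role of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—The soft and hard scaled relative graph (SRG) theorems of Chen, Khong and Sepulchre deduce incremental stability from the separation of two planar sets of arbitrary shape. This article measures what that freedom adds to quadratic constraints. For every $N$ we construct a loop of two time-invariant systems, each with two inputs, two outputs and four states, whose soft and hard margins are at least $1/(6N)$ but whose increments no polynomial functional of degree below $N$ separates. The order is optimal: if the plant has incremental gain at most $2$, a margin $\delta\le1$ always yields a separator of degree $O(1/\delta)$. SRG separation can also exceed the gain margin of every incremental integral quadratic constraint by an arbitrary factor. However, it does not extend to networks: two orthogonally coupled copies of a certified scalar loop can have infinite incremental gain. These effects require persistent memory. In a well-posed loop with a stable plant, if both systems forget their past, hard SRG separation is equivalent to a conic sector condition with the same margin.

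**Index Terms**—Scaled relative graph, graph separation, integral quadratic constraints, conic sectors, incremental stability.

## I. Introduction

Most input-output stability tests exhibit a quadratic form that takes opposite signs on the two halves of a feedback loop. The small-gain, passivity and conic sector theorems of Zames [2] use static forms. Integral quadratic constraints (IQCs) [3] allow dynamic ones.

The scaled relative graph [4], [5] suggests a different kind of test. It records the gain and phase of each increment of a system as a complex number, and stability is inferred when two such sets stay apart. The first theorems of this kind required a chord property [5], [6]. Chen, Khong and Sepulchre [1] removed every restriction on shape and added a finite-horizon, or *hard*, version of the test.

Circles and lines symmetric about the real axis correspond to static quadratic forms [10], so arbitrary shapes look more general. But the SRG of an actual system is not an arbitrary set. For linear operators it is hyperbolically convex [8]. Moreover, where no circle works, a dynamic multiplier still might. This leaves two questions about [1]. Can its conclusion be strengthened to the existence of a quadratic certificate, or at least one of bounded degree? Does it carry over to networks, as sector conditions do?

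We answer both questions in the negative, determine the degree that is needed, and give a broad class of systems for which the answers are positive.

1. With the plant's incremental gain at most $2$, a loop with SRG margin $\delta\le1$ has a polynomial separator of degree $O(1/\delta)$. Four-state systems with two inputs and outputs can require degree $\Omega(1/\delta)$ (Theorem 1).
2. For each $K$, there is a loop that SRG separation certifies for all loop gains up to $K$, although no incremental IQC certifies any gain from $\sqrt2$ on (Theorem 2).
3. Two copies of a certified scalar loop can lose incremental stability when coupled through a constant orthogonal matrix (Theorem 3).
4. If the loop is well-posed, the plant is stable and both systems forget their past, a positive hard SRG margin equals the best conic sector margin (Theorem 4).

We also show that both theorems of [1] hold with two external inputs, for loops that are well-posed with both inputs. This was left open in [1] and is listed as open in [7].

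Section II fixes notation. Section III builds the systems used in the examples. Section IV gives the main results and compares them with earlier work, and Section V concludes.

## II. Notation and Preliminaries

Let $\mathcal L_2=\mathcal L_2^n$ be the space of square-integrable signals $\mathbb R_+\to\mathbb R^n$, with norm $\|\cdot\|$, and let $\mathcal L_{2e}$ be its extension. We write $u_T$ for truncation at time $T$, $S_h$ for delay by $h$, and $\Delta u=u-\bar u$ for the difference of two trajectories. When $n=2$ we identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. A *test signal* is a bounded signal with compact support in $[1,\infty)$.

A *system* is a nonzero causal map $P:\mathcal L_{2e}\to\mathcal L_{2e}$ with $P0=0$. It is *stable* if it is Lipschitz from $\mathcal L_2$ to $\mathcal L_2$. Its Lipschitz constant $\|P\|_{\rm I}$ then also bounds truncated increments. The loop $P\,\#\,C$ is given by $y_1=Pu_1$, $y_2=Cu_2$ and
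$$F_{P\#C}(u_1,u_2):=(u_1-Cu_2,\;u_2-Pu_1)=(d_1,d_2).$$
It is *well-posed* if $F_{P\#C}$ has a causal inverse on $\mathcal L_{2e}^{2n}$, and *stable* if that inverse is stable.

The graph $\mathscr G(P)$ consists of the pairs $(u,Pu)$ in $\mathcal L_2\times\mathcal L_2$. The inverse graph $\mathscr G^\dagger(C)$ consists of the pairs $(Cu,u)$ in that space. Their difference sets $\mathscr I(P)$ and $\mathscr I^\dagger(C)$ are the *soft increments*. The *hard increments* $\mathscr I_e(P)$ and $\mathscr I_e^\dagger(C)$ are the truncated differences of the corresponding $\mathcal L_{2e}$ trajectories.

For $u\neq0$, let $z(u,y)$ be the point of the closed upper half-plane $\mathbb H$ with
$$\operatorname{Re}z=\langle u,y\rangle/\|u\|^2,\qquad |z|=\|y\|/\|u\|.$$
Let $A,A_e,B,B_e$ be the images under $z$ of $\mathscr I(P),\mathscr I_e(P),\mathscr I^\dagger(C),\mathscr I_e^\dagger(C)$, using only pairs with both components nonzero. These are the upper halves of the sets $\mathrm{SRG}(P)$, $\mathrm{SRG}_e(P)$, $\mathrm{SRG}^\dagger(C)$, $\mathrm{SRG}_e^\dagger(C)$ of [1]. Put
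$$\mathrm{sm}_e=\operatorname{dist}(A_e,B_e),\qquad \mathrm{sd}=\operatorname{dist}(A,B),\qquad \mathrm{sm}=\inf_{0<\tau\le1}\mathrm{sd}(P\,\#\,\tau C).$$
Letting $T\to\infty$ gives $\mathrm{sm}_e\le\mathrm{sd}$.

For a well-posed loop with $P$ stable, [1, Th. 1] derives stability with $d_2=0$ from $\mathrm{sm}_e>0$. If $C$ is also stable and $P\,\#\,\tau C$ is well-posed for all $\tau\in(0,1]$, then [1, Th. 2] derives the same conclusion from $\mathrm{sm}>0$.

**Definition 1 (Separator).** A function $\Phi:\mathcal L_2\times\mathcal L_2\to\mathbb R$ has *degree at most $d$* if it is a polynomial of degree at most $d$ on each finite-dimensional subspace. It is a *separator* of $P\,\#\,C$ if
$$\Phi\ge0\ \text{ on }\mathscr I(P)\setminus\{0\},\qquad \Phi\le0\ \text{ on }\mathscr I^\dagger(C)\setminus\{0\},$$
and at least one of these inequalities is strict throughout.

An incremental IQC certificate is a separator of degree two, even when its multiplier is dynamic, noncausal or time-varying. A hard IQC certificate with a stable filter gives one as $T\to\infty$.

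**Lemma 1.** Let $u,u'\ne0$, $z=z(u,y)$ and $z'=z(u',y')$. Then $|z-c|=\|y-cu\|/\|u\|$ for real $c$, and
$$|z-z'|\,\|u'\|\le\|y-y'\|+|z|\,\|u-u'\|.\tag{1}$$

*Proof.* Write $y=(\operatorname{Re}z)u+y^\perp$, where $y^\perp\perp u$ and $\|y^\perp\|=(\operatorname{Im}z)\|u\|$. Pythagoras' theorem gives the identity. With the reverse triangle inequality it also gives (1) for $u=u'$.

In general, pair the vectors of a suitable orthonormal basis to obtain an orthogonal operator $J=-J^*$ with $y^\perp=(\operatorname{Im}z)Ju$. The operator $M=(\operatorname{Re}z)I+(\operatorname{Im}z)J$ satisfies $Mu=y$, $\|M\|=|z|$ and $z(u',Mu')=z$. The first case gives $|z-z'|\,\|u'\|\le\|Mu'-y'\|$, which implies (1). ∎

The next lemma deals with the increments that the SRG omits.

**Lemma 2.**

(i) If $P$ is stable and $(u,0)\in\mathscr I_e(P)$ for some $u\ne0$, then $0\in\operatorname{cl}\mathrm{SRG}_e(P)$.

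(ii) Suppose $\mathscr G(Q)$ is connected and contains a pair with nonzero output, as it does when $Q$ is stable. If $(u,0)\in\mathscr I(Q)$ for some $u\neq0$, then $0\in\operatorname{cl}\mathrm{SRG}(Q)$.

*Proof.* (i) The triples $(u,\bar u,T)\in\mathcal L_2\times\mathcal L_2\times(0,\infty)$ with $(\Delta u)_T\ne0$ form a path-connected set. Indeed, one can raise $T$ to a common value and then move in the complement of a subspace of infinite codimension. On this set $\|(\Delta y)_T\|/\|(\Delta u)_T\|$ is continuous and vanishes somewhere but not everywhere. It therefore takes arbitrarily small positive values.

(ii) Two distinct points of the graph have the same output. The points with that output form a closed proper subset of the graph. By connectedness, this subset contains a limit $w^*$ of points $w_m$ outside it. One of the two original points, say $w$, differs from $w^*$. The increments $w_m-w$ have positive gains tending to zero. ∎

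## III. Latching Systems

Our examples use the early part of the input to select one of several linear modes, irrevocably. Each increment then sees essentially one mode, whereas a separator has to handle all modes at once.

### A. Construction

Let $G_1,\dots,G_N$ be stable finite-dimensional linear time-invariant (LTI) systems of gain at most one, and let $\epsilon>0$. Put $M=N+4$ and $\eta=\epsilon/(2M)$.

For $u\in\mathbb R^n$ and $g\ge0$, define the *gate*
$$\sigma(u,g)=\varphi(|u|,g)\,u,\qquad \varphi(r,g)=\min\{1,\eta\log^+(g/r)\},\qquad\varphi(0,g)=0.$$
It equals $u$ for $|u|\le e^{-1/\eta}g$ and vanishes for $|u|\ge g$. If $|\bar u|\le|u|$, then
$$\big|\sigma(u,g)-\sigma(\bar u,\bar g)-\varphi(|u|,g)\Delta u\big|\le\eta\,(|\Delta u|+|\Delta g|).\tag{2}$$
To check this, assume $\bar u\ne0$. The left side is $|\bar u|\,|\varphi(|u|,g)-\varphi(|\bar u|,\bar g)|$. Changing the first argument of $\varphi$ contributes at most $\eta|\bar u|\log(|u|/|\bar u|)\le\eta|\Delta u|$. The function $\varphi(|\bar u|,\cdot)$ has Lipschitz constant $\eta/|\bar u|$, which accounts for the other term. In particular, $|\sigma(u,g)|\le\eta g$.

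Let $a$ be the first component of the input, with positive and negative parts $a^\pm$. Define the open squares
$$Q_k=(k,k+1)\times(N+1-k,N+2-k),\qquad k=1,\dots,N,$$
and put $h_k(\rho)=\operatorname{dist}(\rho,\mathbb R^2\setminus Q_k)$. The *latch* $\Lambda_\epsilon(G_1,\dots,G_N)$ is the time-invariant system, started from zero,
$$\begin{aligned}
\dot x_\pm&=(a^\pm)^2, &\rho&=(\sqrt{x_+},\sqrt{x_-}),\\
\dot g_k&=-g_k+h_k(\rho)|a|,\qquad & y&=\textstyle\sum_kG_k\,\sigma(u,g_k).
\end{aligned}$$

Call $k$ *active* for an input if $g_k\not\equiv0$. Both coordinates of $\rho$ are nondecreasing, while the squares descend from left to right. Hence **at most one index is active**.

If $n=2$ and each $G_k$ is multiplication by a unit complex number $\zeta_k$, four real states suffice. They are $x_\pm$ and $\xi=\sum_k\zeta_kg_k$, with output $y=(\xi/|\xi|)\sigma(u,|\xi|)$, and $y=0$ when $\xi=0$.

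### B. Increments of a Latch

**Proposition 1.** The latch $\Lambda=\Lambda_\epsilon(G_1,\dots,G_N)$ has the following properties.

(i) For all $u,\bar u\in\mathcal L_2$ there are an index $k$ and a measurable $\mu:\mathbb R_+\to[0,1]$ such that $\|\Delta y-G_k(\mu\Delta u)\|\le\epsilon\|\Delta u\|$. In particular, $\|\Lambda\|_{\rm I}\le1+\epsilon$.

(ii) For each test signal $v$ and all sufficiently small $\lambda>0$, the set $\mathscr I(\Lambda)$ contains $\lambda(v,0)$ and every $\lambda(v,G_kv)$.

*Proof.* (i) We have $|\rho(t)|=\|a_t\|$ and $|\Delta\rho(t)|\le\|\Delta a\|$. Each $h_k$ is 1-Lipschitz, is at most $1$, and vanishes for $|\rho|\ge N+3$.

Label the inputs so that $\|\bar a_t\|$ reaches $N+3$ no earlier than $\|a_t\|$ does, say at time $t^*\le\infty$. In the identity
$$h_k(\rho)|a|-h_k(\bar\rho)|\bar a|=h_k(\rho)(|a|-|\bar a|)+(h_k(\rho)-h_k(\bar\rho))|\bar a|,$$
the last term vanishes after $t^*$, so its norm is at most $(N+3)\|\Delta a\|$. The filter $1/(s+1)$ has gain one. Therefore
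$$\|\Delta g_k\|\le M\|\Delta u\|.$$

Suppose that, for some $k$, no other index is active for either input. Let $\mu(t)$ be the value of $\varphi$ on the trajectory whose input is larger at time $t$. By (2), the error in (i) is at most $\eta(1+M)\|\Delta u\|\le\epsilon\|\Delta u\|$.

Otherwise, $k$ is active for $u$ and $l\ne k$ is active for $\bar u$. Then $g_k=\Delta g_k$ and $\bar g_l=-\Delta g_l$, so
$$\|\Delta y\|\le\eta(\|g_k\|+\|\bar g_l\|)\le\epsilon\|\Delta u\|.$$
In this case take $\mu=0$.

(ii) If $\|\lambda v\|<1$, no index is active for $\lambda v$, and the output is zero. This gives the increment $\lambda(v,0)$.

Next choose an input $u^k$ supported on $[0,1]$ that moves $\rho$ first to $(0,N+\tfrac32-k)$ and then horizontally to $(N+3,N+\tfrac32-k)$. This path crosses $Q_k$, so $g_k(1)>0$. Whatever input follows, $g_k(t)=g_k(1)e^{1-t}$ for $t\ge1$. For small $\lambda$ the gate passes $\lambda v$ unchanged. Hence $\Lambda(u^k+\lambda v)-\Lambda u^k=\lambda G_kv$. ∎

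Applying (i) to truncated inputs and using (1) gives the following consequence. If $0<\tau\le1$ and $(u,y)$ is a nonzero hard increment of $\tau\Lambda$ with horizon $T$, then
$$\big|z(u,y)-z\big(u,(G_k(\mu u))_T\big)\big|\le\epsilon\tag{3}$$
for some $k$ and some $\mu$ with values in $[0,1]$.

When $G_k$ is multiplication by a unit complex number $\zeta$, the comparison point $z_0=z(u,\zeta\mu u)$ satisfies
$$\operatorname{Re}z_0=(\operatorname{Re}\zeta)\,\mathbb E\mu,\qquad |z_0|^2=\mathbb E\mu^2\le\mathbb E\mu,\tag{4}$$
where $\mathbb E$ denotes the time average with weight $|u(t)|^2/\|u\|^2$.

## IV. The Reach of SRG Separation

### A. Stability With Both External Inputs

We first check that the certified loops are stable in the full sense of Section II.

**Proposition 2.** Let $P$ be stable.

(i) A well-posed loop with $\mathrm{sm}_e>0$ is stable.

(ii) If $C$ is stable and $\inf_{0<\tau\le K}\mathrm{sm}_e(P\,\#\,\tau C)>0$, then $P\,\#\,\tau C$ is well-posed and stable for every $\tau\in(0,K]$.

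(iii) If $C$ is stable, $\mathrm{sd}>0$, and the well-posed loop is stable with $d_2=0$, then it is stable.

*Proof.* (i) Let $L=\|P\|_{\rm I}$ and $0<\delta\le\mathrm{sm}_e$. Truncate all signals at $T$. The increments $w_1=(\Delta u_1,\Delta y_1)$ and $w_2=(\Delta y_2,\Delta u_2)$ differ by $(\Delta d_1,-\Delta d_2)$.

If $\Delta u_1$ and $\Delta y_2$ are nonzero, then $z(w_2)\in B_e$, and $z(w_1)\in\operatorname{cl}A_e$ by Lemma 2. Inequality (1) gives $\delta\|\Delta y_2\|\le\|\Delta d_2\|+L\|\Delta d_1\|$. Hence
$$\|\Delta u_1\|\le\|\Delta d_1\|+\delta^{-1}(L\|\Delta d_1\|+\|\Delta d_2\|).$$
This bound is immediate if $\Delta u_1$ or $\Delta y_2$ vanishes. Since $\|\Delta u_2\|\le\|\Delta d_2\|+L\|\Delta u_1\|$, we obtain
$$\|(\Delta u)_T\|\le c\,\|(\Delta d)_T\|,\qquad c=c(L,\delta).\tag{5}$$

(ii) We use the continuation argument of [6]. On $\mathcal L_2[0,T]$, the maps $F_\tau=F_{P\#\tau C}$ satisfy (5) uniformly for $\tau\in[0,K]$, and $F_0$ is bijective. If $F_\tau$ is bijective and $\nu c\|C\|_{\rm I}<1$, then $u\mapsto F_\tau^{-1}(d+(\nu Cu_2,0))$ is a contraction. Its unique fixed point solves $F_{\tau+\nu}u=d$. Thus every $F_\tau$ is bijective. By uniqueness, the solutions for different $T$ agree and define a causal inverse.

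(iii) Let $u$ be the response to $d\in\mathcal L_2^{2n}$. Then $(u_1,Pu_1)$ is the response to
$$\big(d_1+C(Pu_1+d_2)-CPu_1,\;0\big).$$
This input lies in $\mathcal L_2^{2n}$ because $C$ is stable. Hence $u_1$, and then $u_2$, lie in $\mathcal L_2$. Now repeat (i) with soft increments and Lemma 2(ii). ∎

Parts (i) and (iii) remove the restriction $d_2=0$ from [1, Ths. 1 and 2].

### B. The Degree of a Separator

**Theorem 1 (Sharp degree bound).**

(i) For each integer $N\ge1$ there are time-invariant four-state systems $P$ and $C$, with $n=2$ and incremental gains at most $2$, such that
$$\mathrm{sm}_e(P\,\#\,\tau C)\ge\frac1{6N}\qquad\text{for all }\tau\in(0,1],$$
and every separator of $P\,\#\,C$ has degree at least $N$. The loop is well-posed and stable, and $\mathrm{sm}\ge1/(6N)$.

(ii) There is an absolute constant $\kappa$ such that every loop with $\|P\|_{\rm I}\le2$ and $\mathrm{sd}\ge\delta$, where $0<\delta\le1$, has a separator of degree at most $\kappa/\delta$. This applies in particular when $\mathrm{sm}_e\ge\delta$ or $\mathrm{sm}\geq\delta$.

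*Proof.* (i) For $k=0,\dots,2N$, let $\zeta_k=e^{j\theta_k}\in\mathbb H$ have real part $-1+k/N$. With $\epsilon=1/(48N)$, set
$$P=\Lambda_\epsilon(\zeta_0,\zeta_2,\dots,\zeta_{2N}),\qquad C=\Lambda_\epsilon(\zeta_1^{-1},\zeta_3^{-1},\dots,\zeta_{2N-1}^{-1}).$$

*The margin.* By (4),
$$|\operatorname{Re}z_0-\operatorname{Re}\zeta|\le1-\mathbb E\mu\le1-|z_0|^2\le2(1-|z_0|).$$
By (3), each point $z$ of the hard SRG of $P$ or of $\tau C$ therefore satisfies
$$|z|\le1+\epsilon,\qquad|\operatorname{Re}z-\operatorname{Re}\zeta_k|\le2(1-|z|)+3\epsilon\tag{6}$$
for some $k$. This index is even for $P$ and odd for $\tau C$.

Take $z_1\in\mathrm{SRG}_e(P)$ and $z_2\in\mathrm{SRG}_e^\dagger(\tau C)$, and put $t=|z_1-z_2|$. The point $z_2'=z_2/|z_2|^2$ belongs to $\mathrm{SRG}_e(\tau C)$. Since $|z_2|+|z_2'|\ge2$,
$$(1-|z_1|)+(1-|z_2'|)\le|z_2|-|z_1|\le t.$$
The number $r=\max\{|z_2|,|z_2'|\}$ lies in $[1,1+\epsilon+t]$, so $|z_2-z_2'|=r-1/r\le2(\epsilon+t)$. Applying (6) to $z_1$ and $z_2'$ gives
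$$\frac1N\le2t+6\epsilon+|z_1-z_2'|\le5t+8\epsilon.$$
Thus $t\ge1/(6N)$. Proposition 2(ii) gives well-posedness and stability.

*The degree.* Apply Proposition 1(ii) to $P$ with a small nonzero test signal $v$, and to $C$ with the signals $\zeta_kv$. This gives
$$(v,\zeta_kv)\in\mathscr I(P)\ \text{ for even }k,\qquad(v,\zeta_kv)\in\mathscr I^\dagger(C)\ \text{ for odd }k.$$
If $\Phi$ is a separator of degree at most $d$, then $f(\theta)=\Phi(v,e^{j\theta}v)$ is a trigonometric polynomial of degree at most $d$. After a suitable constant is subtracted, $f$ alternates strictly in sign at the $2N+1$ angles $\theta_k$. It then has at least $2N$ zeros in a period. A nonzero trigonometric polynomial has at most $2d$, so $d\ge N$.

(ii) Map each nonzero $w=(u,y)$ to the unit sphere by
$$p(w)=\frac{\big(\|u\|^2-\|y\|^2,\ 2\langle u,y\rangle,\ 2\sqrt{\|u\|^2\|y\|^2-\langle u,y\rangle^2}\big)}{\|u\|^2+\|y\|^2}.$$
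This is the stereographic image of $z(w)$, with $z(w)=\infty$ when $u=0$.

Let $w\in\mathscr I(P)$ and $w'\in\mathscr I^\dagger(C)$ be nonzero. Then $z=z(w)\in\operatorname{cl}A$ and $|z|\le2$. If $z'=z(w')$ is finite, then $t=|z-z'|\ge\delta$ and
$$|p(w)-p(w')|=\frac{2t}{\sqrt{(1+|z|^2)(1+|z'|^2)}}\ge\frac{2t}{\sqrt5(\sqrt5+t)}\ge\frac\delta4.$$
If $z'=\infty$, the distance is at least $2/\sqrt5$.

Let $X=p(\mathscr I(P)\setminus\{0\})$ and
$$f(p)=\delta/8-\operatorname{dist}\big((p_1,p_2,|p_3|),X\big).$$
This function is 1-Lipschitz. It equals $\delta/8$ at every $p(w)$ and is at most $-\delta/8$ at every $p(w')$.

Jackson's theorem on the sphere [15] states that a 1-Lipschitz function is uniformly within $\kappa_0/m$ of a polynomial of degree at most $m$, with $\kappa_0$ absolute. Apply it with $m=\lceil16\kappa_0/\delta\rceil$. Symmetrize the polynomial in $p_3$ and substitute $p_3^2=1-p_1^2-p_2^2$. The result is a polynomial $\pi(p_1,p_2)$ of degree at most $m$ within $\delta/16$ of $f$. Then
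$$\Phi(w)=\|w\|^{2m}\,\pi(p_1(w),p_2(w))$$
is a separator of degree at most $2m$. ∎

The upper bound uses only $\|u\|^2$, $\langle u,y\rangle$ and $\|y\|^2$. The lower bound allows arbitrary polynomial dependence on the whole signals. Thus no choice of linear filters can improve the order $1/\delta$.

### C. Gain Margins

The failure of quadratic separators can persist over an arbitrarily large range of loop gains.

**Theorem 2 (Unbounded advantage over IQCs).** For each $K\ge\sqrt2$ there are a stable time-invariant four-state system $P$ and a Lipschitz static nonlinearity $C$, with $n=2$, such that
$$\inf_{0<\tau\le K}\mathrm{sm}_e(P\,\#\,\tau C)>0,$$
while for every $\tau\ge\sqrt2$ the loop $P\,\#\,\tau C$ has no separator of degree at most two.

*Proof.* The compact set and the closed set
$$X=\{z:|z|^2\le\sqrt2\,|\operatorname{Re}z|\},\qquad Y=\{z:|z|\ge\tfrac1{2K},\ |\operatorname{Re}z|\le\tfrac12|z|^2\}$$
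are disjoint. Choose $0<\epsilon<\min\{1/(2K),\operatorname{dist}(X,Y)\}$. Let $P=\Lambda_\epsilon(\zeta_+,\zeta_-)$, where $\zeta_\pm=(\pm1+j)/\sqrt2$. Let $Cu=-j\sigma(u,1)$, using the gate with $\eta=\epsilon$.

By (3) and (4), the hard SRG of $P$ lies within $\epsilon$ of $X$. By (2), each point $z$ of $\mathrm{SRG}_e(\tau C)$ with $\tau\le K$ satisfies $|\operatorname{Re}z|\le K\epsilon\le\frac12$ and $|z|\le2K$. Its inverse therefore lies in $Y$. This proves the margin bound.

Suppose $\Phi$ is a separator of degree at most two for some $\tau\ge\sqrt2$, and let $q$ be its homogeneous quadratic part. The nonlinearity $C$ vanishes outside the unit disk. Using a large base input on the support of a test signal $v'$ shows that $(0,v')\in\mathscr I^\dagger(\tau C)$. Scaling $v'$ to infinity gives $q(0,v')\le0$.

Consequently, for a small nonzero test signal $v$, the function $f(z)=\Phi(v,zv)$ is concave on $\mathbb C$. By Proposition 1(ii), $f\ge0$ at $0$, $\zeta_+$ and $\zeta_-$. These points span a triangle containing $j/\tau$. But $\tau C$ maps $jv/\tau$ to $v$, so $f(j/\tau)\le0$. One side of the separation is strict, which contradicts concavity. ∎

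### D. Coupled Copies

A sector condition on $P$ and $C$ also holds for parallel copies of them, and it survives orthogonal changes of channel coordinates. SRG separation has no such extension.

**Theorem 3 (Failure for two copies).** Let $U=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. There are stable, time-invariant, finite-dimensional systems $P$ and $C$ with $n=1$ and $\inf_{0<\tau\le1}\mathrm{sm}_e(P\,\#\,\tau C)>0$ such that
$$\operatorname{diag}(P,P)\ \#\ U\operatorname{diag}(C,C)\,U$$
is well-posed but has infinite incremental gain from $(d_1,d_2)$.

*Proof.* For $p>0$ put
$$G_p(s)=\frac{2s}{(s+1)^2}\,\frac{s-p}{s+p},\qquad H_p(s)=\frac{2s}{(s+1)^2}\,\frac{1-ps}{1+ps},\qquad\zeta_p=\frac{j-p}{j+p}.$$
Both filters have gain one, attained only at $\omega=\pm1$. Moreover, $G_p(j)=\zeta_p$ and $H_p(j)=\zeta_p^{-1}$. The four numbers
$$\zeta_1=j,\quad\zeta_3=\frac{-4+3j}5,\quad\zeta_4=\frac{-15+8j}{17},\quad\zeta_7=\frac{-24+7j}{25}$$
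are distinct points of $\mathbb H$. Set $P=\Lambda_\epsilon(G_1,G_4)$ and $C=\Lambda_\epsilon(H_3,H_7)$.

*The margin.* For $G\in\{G_p,H_p\}$, let $Z(G)$ be the closure of the set of points $z(u,(G(\mu u))_T)$ with $T>0$, $u=u_T\ne0$ and $0\le\mu\le1$. It lies in the closed unit disk. We claim that it meets the unit circle at most in $\zeta_p$.

Take a sequence of such points $z_m$ with $\|u_m\|=1$ and $|z_m|\to1$. Then $\|\mu_mu_m\|\to1$, so
$$\|(1-\mu_m)u_m\|^2\le1-\|\mu_mu_m\|^2\to0.$$
Hence $\|Gu_m\|\to1$, and the energy spectrum of $u_m$ concentrates at $\pm1$. Therefore $\operatorname{Re}z_m=\langle u_m,Gu_m\rangle+o(1)\to\operatorname{Re}\zeta_p$, which proves the claim.

By compactness, $|1-z\overline{z'}|\ge m_0>0$ for $z\in Z(G_1)\cup Z(G_4)$ and $z'\in Z(H_3)\cup Z(H_7)$. Choose $\epsilon\le1$ so small that this quantity is at least $m_0/2$ on the $\epsilon$-neighborhoods of these sets. There $|z'|\le2$, so $|z-1/\overline{z'}|\ge m_0/4$ whenever $z'\ne0$. By (3), $\mathrm{sm}_e(P\,\#\,\tau C)\ge m_0/4$ for all $\tau\in(0,1]$.

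*Well-posedness of the network.* Each latch is a causal Lipschitz map followed by strictly proper stable filters. For inputs that agree up to time $t$, its incremental gain on $[t,t+h]$ is therefore $O(h)$, uniformly in $t$. The loop equations are solved uniquely and causally by contraction on successive short intervals.

*Instability.* Let $\hat G=\operatorname{diag}(G_1,G_4)$ and $\hat H=U\operatorname{diag}(H_3,H_7)U$. Then
$$\det\big(\hat G(j)-\hat H(j)^{-1}\big)=(\zeta_1\zeta_4+\zeta_3\zeta_7)-\tfrac12(\zeta_1+\zeta_4)(\zeta_3+\zeta_7)=0,$$
since both terms equal $(11-143j)/85$. The transfer matrix of $F_{\hat G\#\hat H}$ is thus singular at $s=j$. Long sinusoidal test signals $v$ make $\|F_{\hat G\#\hat H}v\|/\|v\|$ arbitrarily small.

Apply Proposition 1(ii) to the four latches. For each such $v$, it gives two $\mathcal L_2$ trajectories of the network with $\Delta u=\lambda v$ and $\Delta d=\lambda F_{\hat G\#\hat H}v$. The incremental gain is therefore infinite. ∎

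What fails here is Lipschitz continuity, the notion of stability used in [1]. The theorem does not assert that any signal diverges.

### E. Systems That Forget

Each example above contains a state that is never erased. The next result explains why.

**Definition 2.** A system $Q$ *forgets* if, for all $w,w'\in\mathscr G(Q)$,
$$\operatorname{dist}(w+S_hw',\mathscr G(Q))\to0\qquad\text{as }h\to\infty.$$

Every LTI system forgets, whether stable or not. A stable system forgets if
$$\|Q(u+S_hv)-Qu-S_hQv\|\to0\qquad\text{for all }u,v\in\mathcal L_2.\tag{7}$$
By density it suffices to check (7) for compactly supported $u$. It therefore holds for Lipschitz static nonlinearities. It also holds for a stable time-invariant state-space model if the state tends to zero after the input stops and, for each $\mathcal L_2$ input, the output in $\mathcal L_2$ is continuous in the initial state at zero. Sums and cascades of stable systems preserve (7).

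For real $c$, let $r(c)$ and $R(c)$ be the infimum and supremum of $\|y-cu\|/\|u\|$ over nonzero $(u,y)\in\mathscr I_e(P)$. Define $r^\dagger(c)$ and $R^\dagger(c)$ likewise over $\mathscr I_e^\dagger(C)$, reading the ratio as $\infty$ when $u=0$. The *conic margin* is
$$\mathrm{cm}=\sup_{c\in\mathbb R}\ \max\{r^\dagger(c)-R(c),\ r(c)-R^\dagger(c)\}.$$
The condition $\mathrm{cm}>0$ says that one graph is incrementally inside a sector and the other is outside a larger concentric sector. This is a conic sector condition in the sense of Zames [2]. For example, $r^\dagger(c)>R(c)$ is the small-gain condition after a loop shift by $c$.

**Theorem 4 (Reduction to conic sectors).** Let $P\,\#\,C$ be well-posed, with $P$ stable and $C$ possibly unbounded. Suppose both systems forget. The following are equivalent:

(i) $\mathrm{sm}_e>0$;

(ii) the loop is stable and $\mathrm{sd}>0$;

(iii) $\mathrm{cm}>0$.

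When they hold, $\mathrm{cm}=\mathrm{sm}_e=\mathrm{sd}$.

*Proof.* See the Appendix. ∎

Theorem 4 limits improvements of the soft test on this class. Any theorem that assumes $\mathrm{sd}>0$ and concludes stability, whatever homotopy it uses, certifies only loops with $\mathrm{cm}>0$.

In particular, suppose a loop in this class satisfies the hypotheses of [1, Th. 2]. Proposition 2(iii) then gives $\mathrm{sm}\le\mathrm{sd}=\mathrm{sm}_e$. The possible advantage of the soft margin mentioned in [1] thus does not occur for such loops. Theorem 2 shows that it is not enough to assume that $C$ alone forgets.

### F. Relations With Existing Results

The correspondence between static IQCs and circular regions is developed in [10], and IQCs are related to graph separation in [13], [14]. To our knowledge, Theorems 1 and 2 give the first individual loops certified by SRG separation that admit no incremental quadratic separator of any kind. Such examples are impossible when $C$ is stable and linear, because $\|u-Cy\|^2$ then separates every stable loop. Counting sign changes is a classical way to bound the degree of a separating polynomial [16]. The step added here is to realize the alternation with fixed causal systems while keeping their hard SRGs apart.

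For linear systems, the geometry behind Theorem 4 is known. Their SRGs are hyperbolically convex [8], and the hard SRG of a square rational LTI system is described by annuli [9]. Our extension of convexity to nonlinear systems uses the delay-and-add argument of Megretski and Treil [12]. Soft and hard circular containment were shown in [11] to agree for stable systems and positive-negative multipliers, following [13], [14]. Our proof uses stability of the loop instead. It covers exterior sectors and unbounded $C$, and it preserves the exact margin.

## V. Conclusion and Future Work

For well-posed loops with a stable plant and systems that forget, SRG separation certifies exactly what a conic sector condition certifies. With persistent memory it is stronger than every incremental IQC on some loops, and the separator degree needed in the worst case is of the order of the inverse margin. This extra strength need not survive the coupling of two copies.

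Our sharp lower bound uses two inputs and outputs. We have not determined whether scalar systems of fixed state dimension attain the same order.

## Appendix

*Proof of Theorem 4.* Lemma 1 and the triangle inequality give $\mathrm{cm}\le\mathrm{sm}_e\le\mathrm{sd}$. Together with Proposition 2(i), this proves (iii)⇒(i)⇒(ii). Assume (ii). It remains to show $\mathrm{cm}\ge\mathrm{sd}$.

The set $\mathscr G^\dagger(C)$ is the image of $\mathcal L_2^{2n}$ under the Lipschitz map $d\mapsto(y_2,u_2)$, so it is connected. Choose $u$ and $T$ with $(Cu)_T\ne0$. By causality, the response to $(F_{P\#C}(0,u))_T$ has $y_2\ne0$. Hence $B$ is nonempty and Lemma 2(ii) applies to $C$.

*Step 1: Convexity.* The map $\psi(z)=(\operatorname{Re}z,|z|^2)$ is a homeomorphism of $\mathbb H$ onto a closed convex subset of $\mathbb R^2$. We show that $\psi(\operatorname{cl}A)$ and $\psi(\operatorname{cl}B)$ are convex.

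Let $\mathscr I$ be either set of soft increments, and put $E(u,y)=(\|u\|^2,\langle u,y\rangle,\|y\|^2)$. For $w,w'\in\mathscr I$, Definition 2 gives $\operatorname{dist}(w+S_hw',\mathscr I)\to0$. Since $S_hw'\to0$ weakly,
$$E(w+S_hw')\to E(w)+E(w').$$
Thus $\operatorname{cl}E(\mathscr I)$ is closed under addition.

Now suppose both components of $w$ and of $w'$ are nonzero. For positive integers $m,m'$, divide $mE(w)+m'E(w')$ by its first entry. The remaining two entries give a dense subset of the segment joining $\psi(z(w))$ and $\psi(z(w'))$. The claimed convexity follows.

*Step 2: Neighborhoods.* Fix $0<t<\mathrm{sd}$ and let $A^t=\{z\in\mathbb H:\operatorname{dist}(z,A)\le t\}$. We show that $\psi(A^t)$ is convex.

Take $z_1,z_2\in A^t$, points $a_1,a_2\in\operatorname{cl}A$ with $|z_i-a_i|\le t$, and $\lambda\in[0,1]$. Define complex signals supported on $[0,1]$ as follows. Let $u=1$, let $y$ equal $z_1$ on $[0,\lambda]$ and $z_2$ afterwards, and define $y'$ likewise from $a_1,a_2$. Then
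$$\psi(z(u,y))=\lambda\psi(z_1)+(1-\lambda)\psi(z_2).$$
By Step 1, $z(u,y')\in\operatorname{cl}A$. By (1), $|z(u,y)-z(u,y')|\le t$. Hence $z(u,y)\in A^t$.

*Step 3: A separating annulus.* The compact convex set $\psi(A^t)$ is disjoint from the closed convex set $\psi(\operatorname{cl}B)$. Some function $\alpha|z|^2+\beta\operatorname{Re}z+\gamma$ is therefore negative on $A^t$ and positive on $B$. Increasing $\alpha$ slightly if necessary, assume $\alpha\ne0$. The zero set is a circle with real center $c$ and radius $\varrho>0$.

Radial motion about $c$ stays in $\mathbb H$. Moving the points of $\operatorname{cl}A$ toward the circle by up to $t$ gives:

- if $\alpha>0$, then $|z-c|\le\varrho-t$ on $\operatorname{cl}A$ and $|z-c|\ge\varrho$ on $B$;
- if $\alpha<0$, then $|z-c|\ge\varrho+t$ on $\operatorname{cl}A$ and $|z-c|\le\varrho$ on $B$.

Let $b$ be either of the two radii in the case that applies. The form
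$$q(u,y)=\operatorname{sgn}(\alpha)\,\big(b^2\|u\|^2-\|y-cu\|^2\big)$$
is nonnegative on $\mathscr I(P)$ and nonpositive on $\mathscr I^\dagger(C)$.

This includes the increments that the SRG omits. A nonzero $(u,0)\in\mathscr I(P)$ has $z=0\in\operatorname{cl}A$ by Lemma 2(ii). A nonzero $(0,y)\in\mathscr I^\dagger(C)$ has $q<0$ when $\alpha>0$. It cannot occur when $\alpha<0$, since Lemma 2(ii) would make $B$ unbounded.

*Step 4: From soft to hard.* Let $w\in\mathscr I_e(P)$ arise from inputs $u,\bar u$ and horizon $T$. Drive the loop with $(F_{P\#C}(u,0))_T$ and with $(F_{P\#C}(\bar u,0))_T$. By stability, the two responses give soft increments $w_1\in\mathscr I(P)$ and $w_2\in\mathscr I^\dagger(C)$.

Up to time $T$, causality gives $w_1=w$ and $w_2=0$. After time $T$ the external inputs vanish, so $w_1=w_2$. Since $q$ is additive over disjoint time intervals,
$$q(w)=q(w_1)-q(w_2)\ge0.$$
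The inputs $(F_{P\#C}(0,u))_T$ and $(F_{P\#C}(0,\bar u))_T$ show in the same way that $q\le0$ on $\mathscr I_e^\dagger(C)$.

Use these conclusions for both values of $b$. If $\alpha>0$, they give $R(c)\le\varrho-t$ and $r^\dagger(c)\ge\varrho$. If $\alpha<0$, they give $r(c)\ge\varrho+t$ and $R^\dagger(c)\le\varrho$. In either case $\mathrm{cm}\ge t$. Letting $t\uparrow\mathrm{sd}$ completes the proof. ∎

## References

[1] C. Chen, S. Z. Khong, and R. Sepulchre, "Soft and hard scaled relative graphs for nonlinear feedback stability," arXiv:2504.14407, 2025.

[2] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Autom. Control*, vol. 11, no. 2, pp. 228–238, 1966.

[3] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, pp. 819–830, 1997.

[4] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

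[5] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, no. 10, pp. 6067–6081, 2023.

[6] T. Chaffey, A. Kharitenko, F. Forni, and R. Sepulchre, "A homotopy theorem for incremental stability," arXiv:2412.01580, 2024.

[7] C. Chen, S. Z. Khong, and R. Sepulchre, "Scaled relative graph separation for unbounded nonlinear systems," arXiv:2611.29657, 2026.

[8] R. Pates, "The scaled relative graph of a linear operator," arXiv:2106.05650, 2021.

[9] J. P. J. Krebbekx, E. Baron-Prada, R. Tóth, and A. Das, "Computing the hard scaled relative graph of LTI systems," arXiv:2511.17297, 2025.

[10] T. de Groot, M. Heemels, and S. van den Eijnden, "A dissipativity framework for constructing scaled graphs," arXiv:2507.08411, 2025.

[11] E. Baron-Prada, J. P. J. Krebbekx, A. Anta, and F. Dörfler, "Scaled graph containment for feedback stability: Soft-hard equivalence and conic regions," arXiv:2604.05567, 2026.

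[12] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, no. 3, pp. 301–319, 1993.

[13] P. Seiler, "Stability analysis with dissipation inequalities and integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 60, no. 6, pp. 1704–1709, 2015.

[14] J. Carrasco and P. Seiler, "Conditions for the equivalence between IQC and graph separation stability results," arXiv:1704.04816, 2017.

[15] D. J. Newman and H. S. Shapiro, "Jackson's theorem in higher dimensions," in *On Approximation Theory*. Birkhäuser, 1964, pp. 208–219.

[16] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.
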